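Claude

*Autonomous unpublished manuscript*

UDC 519.21

MSC 90C15, 60G10, 60F10

# A SHORT PROOF OF LARGE DEVIATION BOUNDS FOR STOCHASTIC PROGRAMS WITH HYPERMIXING OBSERVATIONS

**ABSTRACT.** We give a self-contained proof of the large deviation bounds of Knopov and Kasitskaya for empirical optimal values and solutions. The observations are strictly stationary and satisfy the first hypermixing hypothesis, and the centred cost functions lie in a compact convex subset of $C(X)$. The bounds for solutions also require a conditioning function. Mixing is needed only for the existence of the limiting logarithmic moment generating function, which we obtain from one block inequality with no remainder terms. We also prove their two theorems on convex problems with a sharp minimum on an interval. In the consistency theorem, where the expected one-sided derivatives are assumed to converge, summable strong mixing coefficients and uniformly bounded second moments of the derivatives suffice.

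**KEYWORDS:** stochastic programming, empirical means, hypermixing, strong mixing, large deviations.

## INTRODUCTION

The method of empirical means minimizes an average of observed costs in place of an unknown expected cost. Its reliability is measured by how fast the probability of a given error decays as the sample grows.

The main theorem of Knopov and Kasitskaya [1, Theorem 1] bounds this probability for hypermixing observations. Their proof combines perturbation inequalities of Kaniovski, King and Wets [2] with a large deviation theorem quoted from [3], which contains all the probabilistic work. An earlier treatment is [4], and a recent survey is [5].

A complete proof has three parts: the existence of a limit, an upper bound on compact sets, and a perturbation inequality. The last two are short and known. The first is normally done by the block method of Deuschel and Stroock [6, §5.4], with separate estimates for the gaps between blocks, for the incomplete last block, and for the exponent in the mixing inequality.

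Our simplification removes all three estimates. After a constant is subtracted, every factor in the exponential moment lies in $(0,1]$. Deleting factors and lowering the exponent then both increase the moment, which is the direction required. No subadditivity lemma or large deviation theorem is invoked.

Section 1 proves the main theorem. Section 2 proves the other two theorems of [1], and Section 3 treats continuous parameters. References serve for attribution only.

## 1. THE PROBLEM FOR A STATIONARY SEQUENCE

Let $\{\xi_i,\ i\in\mathbb Z\}$ be a strictly stationary sequence in a measurable space $Y$, and let $X\subset\mathbb R$ be nonempty and compact. Let $f:X\times Y\to\mathbb R$ be continuous in $x$ and measurable in $y$, with each $f(x,\xi_0)$ integrable. Put

$$F(x)=Ef(x,\xi_0),\qquad F_n(x)=\frac1n\sum_{i=1}^n f(x,\xi_i),$$

and let $x_0$ minimize $F$. As in [1], assume that $f(\cdot,y)-F\in K$ for all $y$, where $K$ is a compact convex subset of $C(X)$ with the supremum norm.

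Write $\langle Q,z\rangle=\int z\,dQ$ for $Q$ in the space $M(X)$ of finite signed measures. Define

$$\Lambda(Q)=\lim_{n\to\infty}\frac1n\ln Ee^{n\langle Q,F_n-F\rangle},\qquad I(z)=\sup_{Q\in M(X)}\{\langle Q,z\rangle-\Lambda(Q)\},\tag{1}$$

and $A_\varepsilon=\{z\in K:\|z\|\ge\varepsilon\}$. We use $\ln0=-\infty$ and $\inf\emptyset=+\infty$.

The *first hypermixing hypothesis* [6, §5.4] provides, for all large $\ell$, numbers $p(\ell)\ge1$ with $p(\ell)\to1$ such that

$$E|\eta_1\cdots\eta_k|\le\prod_{j=1}^k\big(E|\eta_j|^{p(\ell)}\big)^{1/p(\ell)}.\tag{2}$$

Here $k$ is arbitrary, $\eta_j$ is a bounded measurable function of $\{\xi_i,\ i\in J_j\}$, and $J_1,\dots,J_k$ are intervals at mutual distances at least $\ell$.

Let $B(x_0,\rho)=\{x\in X:|x-x_0|\le\rho\}$. A *conditioning function* for $F$ at $x_0$ with constant $\rho$ is a nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and

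$$F(x)\ge F(x_0)+\psi(|x-x_0|),\qquad x\in B(x_0,\rho).$$

**Theorem 1.** *In this model, assume the first hypermixing hypothesis. Then the limit in (1) exists, and for every $\varepsilon>0$*

$$\limsup_{n\to\infty}\frac1n\ln P\Big\{\big|\min_XF_n-\min_XF\big|\ge\varepsilon\Big\}\le-\inf_{A_\varepsilon}I.\tag{3}$$

*If $\psi$ is a conditioning function with constant $\rho$, and $x_n$ is a measurable minimizer of $F_n$ on $B(x_0,\rho)$, then*

$$\limsup_{n\to\infty}\frac1n\ln P\{\psi(|x_n-x_0|)\ge2\varepsilon\}\le-\inf_{A_\varepsilon}I.\tag{4}$$

*Moreover, for every $s$ with $\psi(s)\ge2\varepsilon$, in particular for $s=\psi^{-1}(2\varepsilon)$ whenever this is defined,*

$$\limsup_{n\to\infty}\frac1n\ln P\{|x_n-x_0|\ge s\}\le-\inf_{A_\varepsilon}I.\tag{5}$$

This contains Theorem 1 of [1]. The smallness of $\varepsilon$ and the convexity of $\psi$ assumed there are not needed.

*Proof.* **Step 1.** *For every bounded measurable $u:Y\to\mathbb R$, the bounded sequence*

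$$\lambda_n=\frac1n\ln E\prod_{i=1}^ne^{u(\xi_i)}$$

*converges.*

Subtracting a constant from $u$ subtracts it from every $\lambda_n$, so assume $u\le0$. Fix $m\ge1$ and a large integer $\ell$, and put $p=p(\ell)$. For large $n$, place $k=\lfloor n/(m+\ell)\rfloor$ blocks of $m$ consecutive indices in $\{1,\dots,n\}$, with gaps of length $\ell$. Let $\eta_j$ be the product of the factors $e^{u(\xi_i)}$ over the $j$th block. Then

$$e^{n\lambda_n}\le E(\eta_1\cdots\eta_k)\le(E\eta_1^p)^{k/p}\le(E\eta_1)^{k/p}=e^{km\lambda_m/p}.\tag{6}$$

The middle inequality is (2) together with stationarity. The outer two hold because all factors lie in $(0,1]$. Hence

$$\limsup_{n\to\infty}\lambda_n\le\frac{m}{m+\ell}\cdot\frac{\lambda_m}{p(\ell)}.$$

Take the lower limit as $m\to\infty$, and then let $\ell\to\infty$. This gives $\limsup\lambda_n\le\liminf\lambda_n$.

**Step 2.** *Let $Z_n$ be random elements of a normed space such that $\Lambda(Q)=\lim n^{-1}\ln Ee^{n\langle Q,Z_n\rangle}$ exists and is finite for each continuous linear functional $Q$. Put $I(z)=\sup_Q\{\langle Q,z\rangle-\Lambda(Q)\}$. Then, for every compact $A$,*

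$$\limsup_{n\to\infty}\frac1n\ln P\{Z_n\in A\}\le-\inf_AI.\tag{7}$$

Let $r<\inf_AI$ be real. By the definition of $I$, the open sets $\{z:\langle Q,z\rangle>\Lambda(Q)+r\}$ cover $A$. Choose a finite subcover, given by $Q_1,\dots,Q_N$. Markov's inequality yields

$$P\{Z_n\in A\}\le\sum_{j=1}^Ne^{-nr-n\Lambda(Q_j)}\,Ee^{n\langle Q_j,Z_n\rangle}\le e^{-nr+o(n)}.$$

Letting $r\uparrow\inf_AI$ proves (7).

**Step 3.** Put $Z_n=F_n-F$. It belongs to $K$ by convexity, and it is measurable because evaluations generate the Borel $\sigma$-field of $C(X)$. Step 1 with $u(y)=\langle Q,f(\cdot,y)-F\rangle$ shows that the limit in (1) exists and is finite. So (7) applies to the compact set $A_\varepsilon$.

We have $|\min F_n-\min F|\le\|Z_n\|$. Since $F_n(x_n)\le F_n(x_0)$, we also have

$$\psi(|x_n-x_0|)\le F(x_n)-F(x_0)\le Z_n(x_0)-Z_n(x_n)\le2\|Z_n\|.$$

Thus the events in (3) and (4) lie in $\{Z_n\in A_\varepsilon\}$. The event in (5) lies in that of (4), because $\psi$ is nondecreasing. $\square$

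Step 2 is the classical upper bound on compact sets [7, Theorem 4.5.3], and the inequalities of Step 3 are those of [2]. The blocks in Step 1 come from [6]. Normalizing an exponent to be nonpositive is also a familiar device; compare [7, §6.4], where it precedes an approximate subadditivity argument. The contribution here is that, under (2), this normalization reduces the whole block argument to (6).

Only Step 1 uses mixing. If $\Lambda$ is defined by an upper limit, Steps 2 and 3 prove (3)–(5) with no mixing assumption.

## 2. THE CONVEX PROBLEM WITH NONSTATIONARY OBSERVATIONS

Now let $Y$ be a metric space and $X=[a,b]$, with $a<b$. The sequence $\{\xi_i\}$ is still strictly stationary. Let $h:\mathbb R\times X\times Y\to\mathbb R$ be continuous, and convex in its second argument. Put

$$F_n(x)=\frac1n\sum_{i=1}^nh(i,x,\xi_i).$$

Following [1], assume that:

1. $\sup_iE\max_{x\in X}|h(i,x,\xi_i)|<\infty$;
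2. $F(x)=\lim_nEF_n(x)$ exists for every $x\in X$;
3. $F(x)\ge F(x_0)+c|x-x_0|$ on $X$, for some $x_0\in X$ and $c>0$.

One-sided derivatives are directional:

$$g'_\pm(x_0)=\lim_{t\downarrow0}\frac{g(x_0\pm t)-g(x_0)}t.$$

If $x_0$ is an endpoint, only the direction into $X$ is used. Condition 3 gives $F'_\pm(x_0)\ge c$. Convexity gives $F_n(x_0\pm t)\ge F_n(x_0)+t(F_n)'_\pm(x_0)$, and therefore

$$(F_n)'_+(x_0)>0,\quad(F_n)'_-(x_0)>0\quad\Longrightarrow\quad\operatorname{argmin}_XF_n=\{x_0\}.\tag{8}$$

For independent samples, the use of directional derivatives to prove exact recovery of a sharp minimum is due to Shapiro and Homem-de-Mello [8].

Let $\alpha(\tau)$, $\tau\ge0$, be the strong mixing coefficient. It is the supremum of $|P(B\cap B')-P(B)P(B')|$ over $B\in\sigma(\xi_i,\ i\le0)$ and $B'\in\sigma(\xi_i,\ i\ge\tau)$.

**Theorem 2.** *In this model, suppose that*

$$\sum_{\tau\ge0}\alpha(\tau)<\infty,\qquad\sup_iE[h'_\pm(i,x_0,\xi_i)]^2<\infty,\qquad E(F_n)'_\pm(x_0)\to F'_\pm(x_0).$$

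*Then, almost surely, $x_0$ is the unique minimizer of $F_n$ for all sufficiently large $n$.*

This contains Theorem 2 of [1], which also assumes a polynomial mixing rate and moments of order $2+\delta$. The proof combines a truncation familiar from weak laws under mixing (see, for example, [9]) with Etemadi's use of monotonicity [10]. We claim no novelty for the strong law it establishes.

*Proof.* By (8), it suffices to show that $(F_n)'_\pm(x_0)-E(F_n)'_\pm(x_0)\to0$ almost surely. Split the summands into positive and negative parts. It is then enough to prove $S_n-ES_n=o(n)$ almost surely for $S_n=U_1+\dots+U_n$, where $U_i\ge0$ is $\sigma(\xi_i)$-measurable and $EU_i^2\le C$.

Fix $n$, and put $M=n^{1/4}$ and $W_i=\min(U_i,M)=\int_0^M\mathbf 1_{\{U_i>s\}}\,ds$. Then $0\le U_i-W_i\le U_i^2/M$. Fubini's theorem gives Hoeffding's identity, and with it the bound

$$\operatorname{Cov}(W_i,W_k)=\int_0^M\!\!\int_0^M\operatorname{Cov}\big(\mathbf 1_{\{U_i>s\}},\mathbf 1_{\{U_k>t\}}\big)\,ds\,dt\le M^2\alpha(|i-k|).$$

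Write $\Delta_n=|S_n-ES_n|$ and $D=2\sum_{\tau\ge0}\alpha(\tau)$. Applying the Cauchy–Schwarz inequality to the centred sum of the $W_i$, we get

$$E\Delta_n\le M\sqrt{Dn}+\frac{2Cn}M=(\sqrt D+2C)\,n^{3/4}.\tag{9}$$

Hence $E\sum_m\Delta_{m^5}/m^5<\infty$, so $\Delta_{m^5}=o(m^5)$ almost surely. Since $S_n$ is nondecreasing and $EU_i\le\sqrt C$, for $m^5\le n\le(m+1)^5$ we have

$$\Delta_n\le\Delta_{m^5}+\Delta_{(m+1)^5}+\sqrt C\,\big((m+1)^5-m^5\big)=o(n).\qquad\square$$

The next statement is Theorem 3 of [1].

**Theorem 3.** *In the model of this section, assume the first hypermixing hypothesis. Suppose that $h$ does not depend on $i$ and that $|h'_\pm(x_0,\xi_i)|\le L$ for all $i$ and $\omega$. Put $u(y)=\min\{h'_+(x_0,y),h'_-(x_0,y)\}$. Then*

$$V(Q)=\lim_{n\to\infty}\frac1n\ln E\exp\Big\{Q(X)\sum_{i=1}^nu(\xi_i)\Big\}$$

*exists for all $Q\in M(X)$. With $V^*(z)=\sup_Q\{zQ(X)-V(Q)\}$,*

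$$\limsup_{n\to\infty}\frac1n\ln P\{\operatorname{argmin}_XF_n\ne\{x_0\}\}\le-\inf_{z\in[-L,0]}V^*(z).$$

*Proof.* Truncating $u$ at $\pm L$ does not change any $u(\xi_i)$, so $V$ exists by Step 1.

The average $Z_n=n^{-1}\sum_{i=1}^nu(\xi_i)$ is at least $-L$ and does not exceed either derivative $(F_n)'_\pm(x_0)$. By (8), the event in question lies in $\{Z_n\in[-L,0]\}$. Since $Q(X)$ ranges over all real numbers, Step 2 on the real line gives the bound. $\square$

## 3. PROCESSES AND FIELDS WITH A CONTINUOUS PARAMETER

Continuous analogues are indicated in [1] without formal statements. We record a precise version.

Let $\{\xi(t),\ t\in\mathbb R^d\}$ be strictly homogeneous, with continuous trajectories in a metric space $Y$. Let $f(x,y)$ and $h(t,x,y)$ be jointly continuous. For $T=(T_1,\dots,T_d)$, put $\Pi_T=\prod_j[0,T_j]$ and $|T|=\prod_jT_j$. In the preceding models and statements, replace sums over observations by integrals over $\Pi_T$, the factor $n$ by $|T|$, and $n\to\infty$ by $\min_jT_j\to\infty$.

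**Theorem 4.** *After these replacements, Theorems 1 and 3 hold, with (2) assumed for rectangles at mutual distances at least $\ell$. Theorem 2 holds with its mixing assumption replaced by*

$$|P(B\cap B')-P(B)P(B')|\le\alpha(t-s),\qquad B\in\sigma(\xi(s)),\quad B'\in\sigma(\xi(t)),$$

*for some integrable function $\alpha$ on $\mathbb R^d$.*

*Proof.* In Step 1, use $k=\prod_j\lfloor T_j/(m_j+\ell)\rfloor$ translates of $\Pi_m$ as blocks. Then (6) gives

$$\limsup_T\lambda_T\le\frac{\lambda_m}{p(\ell)}\prod_j\frac{m_j}{m_j+\ell},$$

and convergence follows as before. Step 2 is unchanged. In Step 3, $F_T-F\in K$ because it is a uniform limit of Riemann sums, each a convex combination of elements of $K$. This proves the analogue of Theorem 1.

Difference quotients of a convex function are monotone, so one-sided derivatives in $x$ pass under the integral by monotone convergence. The proof of Theorem 3 therefore applies.

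For Theorem 2, inequality (9) holds with $|T|$ in place of $n$ and $D=\int\alpha$. Its consequence $E\Delta_T/|T|=O(|T|^{-1/4})$ is summable over the grid $T=(m_1^5,\dots,m_d^5)$, $m\in\mathbb N^d$. So $\Delta_T/|T|\to0$ almost surely along this grid. Every $\Pi_T$ with $\min_jT_j\ge1$ lies between two grid rectangles whose volume ratio tends to $1$ as $\min_jT_j\to\infty$. The same monotonicity argument completes the proof. $\square$

## CONCLUSIONS

Under the hypotheses of [1], the bounds for optimal values and solutions follow from inequality (6), a finite cover and Markov's inequality. The same argument bounds the probability of missing a sharp minimum when the one-sided derivatives are bounded. Under the assumptions of Theorem 2, eventual exact recovery of that minimum needs no moments above the second.
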